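# The Price of Showing Everything: Tight Personalization Gaps in Dynamic Assortment Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller stocks $n$ products subject to $d$ packing constraints and then serves a known number of customers, without replenishment. We ask how much revenue is lost when every product in stock must be shown to every customer. The loss is known to be a constant factor under Multinomial Logit (MNL) choice, and under general choice with one cardinality constraint. We determine its worst-case order over regular choice models for all $n$ and $d$. For $d\le n$, the factor is $\Theta(\sqrt d)$ with fluid demand and
$$\Theta\big(\min\{d,\ \sqrt d+(d\log n)^{1/3}\}\big)$$
with stochastic demand. For $d\ge n$, it is $(\tfrac12+o(1))\sqrt n$ in both cases. The upper bounds hold against the choice-based linear program, and the lower bounds hold against simple implementable policies.

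## 1. Introduction

An online seller can hide a product from one customer and offer it to the next. A store that puts all its stock on the shelf controls only the initial inventory, after which stockouts determine the assortment. Sun, Udwani and Shen (2024) call these settings dynamic assortment optimization with personalization (DAP) and without it (DA). They treat both through one relaxation, the choice-based deterministic linear program (CDLP).

Their analysis of DA separates two losses. The *personalization gap* arises because the CDLP may hide products. The *stochasticity gap* arises because the CDLP treats demand as a fluid. Under MNL choice, they show that both are constant once the inventory is suitably reduced, whatever the packing constraints. They also note that the gaps are unbounded for general choice models, and give an example with a fixed inventory.

A seller, however, can replace a bad inventory by a different one. Under a single cardinality constraint, this restores a constant factor for general choice models (Feldman, Huang and Zhang 2026). Stores usually face several constraints, such as shelf space by category and supply by vendor. We therefore ask: *if the inventory is chosen optimally, how large can the two gaps be, and what governs their size?*

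### 1.1. Main Results

Let $\mathrm{DA}$, $\mathrm{DAP}$ and $\mathrm{LP}$ be the optimal values of the two problems and of their relaxation. Let $\mathrm{FP}$ be the optimal show-all revenue with fluid demand. There is a single customer type, so the only advantage in DAP is the ability to hide stock. Define
$$\Gamma^{\rm FP}(n,d)=\sup \frac{\mathrm{LP}}{\mathrm{FP}},\qquad \Gamma(n,d)=\sup \frac{\mathrm{LP}}{\mathrm{DA}}.$$
The suprema range over instances with a regular choice model, at most $n\ge2$ products, at most $d\ge1$ constraints, and $\mathrm{LP}>0$. Section 2 gives the formal definitions.

**Theorem 1.** *For $d\le n$, $\Gamma^{\rm FP}(n,d)=\Theta(\sqrt d)$.*

**Theorem 2.** *For $d\le n$, $\Gamma(n,d)=\Theta\big(\min\{d,\sqrt d+(d\log n)^{1/3}\}\big)$.*

**Theorem 3.** *For $d\ge n$, both $\Gamma^{\rm FP}(n,d)$ and $\Gamma(n,d)$ equal $\frac12\sqrt n+O(n^{1/4}\log n)$.*

All implied constants are absolute. The three theorems remain true with $\mathrm{DAP}$ in place of $\mathrm{LP}$, so they measure the actual value of hiding stock.

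| Regime | Fluid demand | Stochastic demand |
|---|---|---|
| $d\ge n$ | $(\frac12+o(1))\sqrt n$ | $(\frac12+o(1))\sqrt n$ |
| $d\le n$ and $\log n\le\sqrt d$ | $\Theta(\sqrt d)$ | $\Theta(\sqrt d)$ |
| $d\le n$ and $\sqrt d\le\log n\le d^2$ | $\Theta(\sqrt d)$ | $\Theta((d\log n)^{1/3})$ |
| $\log n\ge d^2$ | $\Theta(\sqrt d)$ | $\Theta(d)$ |

*Table 1. Worst-case ratio of the CDLP value to the optimal show-all revenue.*

Ranking-based models attain the lower bounds in Theorems 1 and 3 and in the second row of Table 1. For the last two stochastic entries, the tight instances are regular, and our ranking-based instances lose a factor $O(\log d)$.

### 1.2. Key Technical Ideas

**Upper bounds.** We extract from the CDLP solution a *ladder*: groups of products, separated in price, that sell out one after another from cheapest to most expensive. A ladder uses few products but may stock more of each than the CDLP sells. With $J$ rungs, sharing the horizon loses a factor $J$, and the packing constraints lose a factor $d/J$. Balancing these gives $\sqrt d$.

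With stochastic demand, leftover units of one rung can block the next. An exponential potential function shows that the expected leftover fraction is still $e^{-\Omega(G)}$ if each product has demand rate at least $G$ per horizon. The ladder may then span a price ratio of $e^{\Omega(G)}$. Balancing $G$ against the other two losses gives the cube root.

**Lower bounds.** We color the products so that cheap products block expensive products of other colors. A seller who can hide stock offers one color at a time. A show-all seller must wait for a stockout at every change of color, and random demand makes these waits long.

### 1.3. Related Work

The CDLP has an optimal solution supported on nested assortments under MNL choice (Topaloglu 2013) and Markov chain choice (Feldman and Topaloglu 2017). For MNL, the results of Sun, Udwani and Shen (2024) give $\mathrm{FP}=\mathrm{LP}$ and $\mathrm{DA}\ge(1-\frac1e)\frac{T}{T+1}\mathrm{LP}$. Our second lower bound builds on the coupon-collector effect in their example of an unbounded stochasticity gap. The additional difficulty is to defeat every feasible inventory.

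The closest result for general choice is that of Feldman, Huang and Zhang (2026). Improving a factor of about $0.272$ that they attribute to Fu et al., they obtain $0.486$ of a fluid upper bound under one cardinality constraint. Their method selects one assortment from the fluid solution. Our $O(d)$ bound follows that idea, whereas our sublinear bounds combine many assortments.

Aouad, Levi and Segev (2019) give guarantees logarithmic in the price ratio for ranking-based models. Sun and Udwani (2026) give constant factors for uniform prices, including under budget and matroid constraints. Lemma 1(ii) is a crude form of such uniform-price bounds.

Ma, Simchi-Levi and Zhao (2021) show that a seller who may hide products can earn $1-1/e$ of the CDLP value. El Housni and Topaloglu (2023) study a different benefit of personalization, namely observing customer types in a static problem. We are not aware of earlier tight bounds on the show-all loss as a function of $n$ or $d$.

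### 1.4. Outline

Section 2 presents the model. Sections 3, 4 and 5 prove the upper bounds in Theorems 1, 2 and 3. Section 6 gives the matching instances, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Model, Fluid Relaxation and Structural Properties

### 2.1. Problem Formulation

Product $i\in[n]$ has price $r_i\ge0$. A customer offered $S$ chooses $i\in S\cup\{0\}$ with probability $\phi(i,S)$, where $0$ is the outside option. We set $\phi(i,S)=0$ for products outside $S$. The model is *regular* (see Berbeglia and Joret 2020):
$$\phi(i,S)\ge\phi(i,S')\qquad\text{whenever } S\subseteq S' \text{ and } i\in S\cup\{0\}.$$
Every ranking-based, or equivalently random utility, model is regular.

There are $T$ independent customers. The feasible inventories are
$$\mathcal F=\{c\in\mathbb Z_+^n:Bc\le\mathbf 1\},\qquad B\in\mathbb R_+^{d\times n}.$$
The value $\mathrm{DA}$ is the largest expected revenue over $c\in\mathcal F$ when each customer sees all products in stock. The value $\mathrm{DAP}$ also optimizes over policies that offer subsets of the stock.

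In the *fluid process*, time runs over $[0,T]$. When the set in stock is $A$, each $i\in A$ is consumed at rate $\phi(i,A)$. The value $\mathrm{FP}$ is the supremum of fluid revenue over real inventories $x\ge0$ satisfying $x\le c$ for some $c\in\mathcal F$.

### 2.2. The Fluid Relaxation

The relaxation chooses $c\in\mathcal F$ and the distribution of a random assortment $\tilde S$:
$$\mathrm{LP}=\max\Big\{\sum_i r_iy_i:\ y_i=T\,\mathbb E\,\phi(i,\tilde S)\le c_i\ \text{ for all } i\Big\}.$$
The expected offer frequencies of any policy are feasible, so $\mathrm{DA}\le\mathrm{DAP}\le\mathrm{LP}$.

For the upper bounds, fix an optimal $(c,\tilde S,y)$ and write
$$v_i=r_iy_i,\qquad v(W)=\sum_{i\in W}v_i,\qquad p_i=\phi(i,\{i\}),\qquad N^+=\{i:v_i>0\}.$$
Thus $\mathrm{LP}=v(N^+)$. Every $i\in N^+$ has $r_i>0$, $p_i>0$ and $c_i\ge1$.

### 2.3. Structural Properties

By regularity, the purchase probability $g(S)=1-\phi(0,S)$ is nondecreasing in $S$. Hence, for $C\subseteq A'\subseteq A$,
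$$\sum_{i\in C}\big[\phi(i,A')-\phi(i,A)\big]\le\sum_{j\in A\setminus A'}\phi(j,A).\tag{1}$$
Indeed, each bracket is nonnegative, and the case $C=A'$ says $g(A')\le g(A)$. Also, for nonempty $A\subseteq N^+$,
$$\sum_{i\in A}\frac{\phi(i,A)}{p_i}\ge\frac{g(A)}{\max_{i\in A}p_i}\ge1.\tag{2}$$
If $I$ is the remaining inventory, (2) says that $\sum_i I_i/p_i$ falls at expected rate at least one. So an inventory $x$ supported on $N^+$ sells out by time $\sum_i x_i/p_i$ in the fluid process. The same quantity bounds the expected sell-out time in the stochastic process.

The next lemma identifies parts of the CDLP value that are easy to collect.

**Lemma 1.** *Let $D$ be either $\mathrm{DA}$ or $\mathrm{FP}$.*

*(i) For every $x\in\mathcal F$ and every $S$, $\sum_i r_i\min\{x_i,T\phi(i,S)\}\le2D$.*

*(ii) If the prices in $W\subseteq N^+$ are within a factor two of each other, then $v(W)\le4D$.*

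*(iii) Call $i\in N^+$ hot if $Tr_ip_i>8D$. The set $H$ of hot products satisfies $v(H)\le2D$.*

The proof is in Appendix A.

**Remark.** Regularity of the outside option is needed for our sublinear bounds. Suppose each product sells surely when offered alone and never sells otherwise. With unit prices, constraints $c_i\le1$ and $T=n$, the ratio $\mathrm{LP}/\mathrm{DA}$ is $n$.

## 3. The Personalization Gap with Fluid Demand

Fix an integer $J\ge1$ and a real $G\ge16J$. Put
$$t=\frac{T}{16J},\qquad\theta=\frac GT,\qquad\text{so that } t\theta\ge1.$$

**Definition.** Let $C_1,\dots,C_J$ be disjoint sets of products. Write $A_j=C_1\cup\dots\cup C_j$, and let $q_i=\phi(i,A_j)$ for $i\in C_j$. These sets form a *ladder* if every $q_i\ge\theta$. Its inventory is $x_i=\lfloor tq_i\rfloor$ on $A_J$ and zero elsewhere. Its *value* is $r\cdot x$, and it is *feasible* if $x\in\mathcal F$.

The fluid process sells a ladder completely. Rung $C_J$ is gone by time $t$. The stock then lies in $A_{J-1}$, so $C_{J-1}$ is gone by time $2t$, and so on.

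**Lemma 2 (Ladder extraction).** *Let $D$ be either $\mathrm{DA}$ or $\mathrm{FP}$. Suppose $X\subseteq N^+$ is partitioned into $k$ sets, none of which contains a feasible ladder of value at least $5D/2$. Then*
$$v(X)\le\Big(2+4G+\frac{30d}{J}+358\,kJ\Big)D.$$

The proof, in Appendix B, builds rungs greedily from the highest price downward. It admits a product only if its price is large relative to its use of the constraints. Constraints that are filling up receive extra weight.

**Proof of the upper bound in Theorem 1.** Take $D=\mathrm{FP}$. Ladders sell out, so every feasible ladder has value at most $D$. Apply Lemma 2 with $X=N^+$, $k=1$, $J=\lceil\sqrt d\rceil$ and $G=16J$. ∎

## 4. The Overall Gap with Stochastic Demand

Throughout this section, $D=\mathrm{DA}$.

### 4.1. Depleting a Ladder

A leftover unit can divert demand from more expensive rungs, but each diverted customer removes such a unit. The following potential argument makes this trade-off precise.

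**Lemma 3.** *Starting from a ladder inventory $x$, the expected number of units left after $T$ customers is at most $e^{-G/8}\|x\|_1$.*

**Proof.** Let $\gamma=2e^{\theta t}$. For $i\in C_j$ and $1\le u\le x_i$, define
$$w(i,u)=\gamma^{j-1}e^{\theta u/q_i}\in[\gamma^{j-1},\gamma^j/2].$$
For remaining inventory $I$ with support $A$, put $w_i=w(i,I_i)$ and $\Psi=\sum_i\sum_{u=1}^{I_i}w(i,u)$. The next customer decreases $\Psi$ in expectation by $\Delta=\sum_{i\in A}\phi(i,A)w_i$.

For $i\in A\cap C_j$, we have $q_i\le\phi(i,A\cap A_j)$. For $j'>j$, every weight in rung $j$ is at most $2^{j-j'}$ times every weight in rung $j'$. Applying (1) with $A'=A\cap A_j$ gives
$$\sum_{i\in A\cap C_j}q_iw_i\le\sum_{i\in A\cap C_j}\phi(i,A)w_i+\sum_{j'>j}2^{j-j'}\sum_{i\in A\cap C_{j'}}\phi(i,A)w_i.$$
Summing over $j$ yields $\sum_{i\in A}q_iw_i\le2\Delta$. Since $\theta/q_i\le1$,
$$\Psi\le\sum_{i\in A}\frac{w_i}{1-e^{-\theta/q_i}}\le\frac2\theta\sum_{i\in A}q_iw_i\le\frac{4\Delta}{\theta}.$$
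Thus $\mathbb E\Psi$ shrinks by a factor of at least $e^{G/4}$ over the horizon. Initially,
$$\Psi\le\gamma^J\|x\|_1\le e^{2\theta tJ}\|x\|_1=e^{G/8}\|x\|_1.$$
Every unit has weight at least one, which proves the lemma. ∎

### 4.2. Two Reductions

Lemma 3 counts units, so we must control the price range before applying it. Products with very large sales behave like a fluid, and the other products matter only within a polynomial price range.

**Lemma 4.** *There is a set $X\subseteq N^+$ whose prices are within a factor $2\cdot12^4n^7$ of each other, such that*
$$v(N^+\setminus X)\le(\Gamma^{\rm FP}(n,d)+4)D.$$

The proof is in Appendix C. Together with Lemma 1(ii), it gives
$$\Gamma(n,d)\le\Gamma^{\rm FP}(n,d)+O(\log n).\tag{3}$$
When $n$ is very large, we use a single assortment instead.

**Lemma 5.** $\mathrm{LP}\le(4d+6)D$.

**Proof.** The products with $r_i<4D\sum_aB_{ai}$ contribute at most $4D\sum_a(Bc)_a\le4dD$. Discard them, and fix a realization $S$ of $\tilde S$.

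By Lemma 1(i), the products of $N^+$ with $T\phi(i,S)<1$ contribute at most $2D$. For the remaining products of $N^+$, put $z_i=\lfloor T\phi(i,S)\rfloor\ge T\phi(i,S)/2$. Lemma 1(i) also shows that their prices are at most $2D$.

If $r\cdot z>2D$, some integral $x\le z$ has $2D<r\cdot x\le4D$. Then $\sum_a(Bx)_a\le1$, so $x\in\mathcal F$, contradicting Lemma 1(i). These products therefore contribute at most $4D$. Average over $S$. ∎

### 4.3. Overall Performance Guarantee

**Proof of the upper bound in Theorem 2.** Let $\Lambda=\ln(2\cdot12^4n^7)$ and $R=\max\{\sqrt d,(d\Lambda)^{1/3}\}$. By Lemma 5, it suffices to prove $\mathrm{LP}=O(R)D$ when $R\le d$.

Set $J=\lceil d/R\rceil\le2d/R$ and $G=32R\ge16J$. Split the set $X$ of Lemma 4 into $k\le1+\Lambda/R$ sets, each with price ratio at most $e^{G/16}$.

By Lemma 3, a ladder within one of these sets leaves at most an $e^{-G/16}<1/2$ fraction of its value unsold in expectation. If it is feasible, its value is therefore at most $2D$. Lemma 2 applies, with
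$$\frac dJ\le R,\qquad kJ\le\frac{2d}R+\frac{2d\Lambda}{R^2}\le4R.$$
Hence $v(X)=O(R)D$. Lemma 4 and Theorem 1 bound the remaining value by $O(\sqrt d)D$. ∎

## 5. The Sharp Constant for Arbitrarily Many Constraints

With many constraints, the seller may be unable to raise any inventory above $c$. Let $a_i=y_i/(Tp_i)$ be the fraction of the horizon needed to sell $y_i$ units of product $i$ alone. Two strategies remain available in the fluid process.

The first stocks one assortment from the CDLP solution and earns at least $\sum_iv_ia_i$. The second uses (2) to fill the horizon with products of high density $v_i/a_i$. The Cauchy–Schwarz inequality then suggests a gap of $\sqrt n$. We gain a further factor two by showing that the revenues of the two strategies can nearly be *added*.

**Proposition 1.** *For every $d$, $\Gamma^{\rm FP}(n,d)\le\frac12\sqrt n+O(n^{1/4}\log n)$.*

The proof is in Appendix D. Together with (3), it gives both upper bounds in Theorem 3.

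## 6. Matching Lower Bounds

### 6.1. Interleaved Colors

Let $m=\lceil\sqrt n\rceil$, and give product $i$ the color $i\bmod m$. Let $1/\epsilon\ge2$ be an integer, let $\tau$ be a multiple of $\epsilon^{-n}$, and set $T=m\tau$. Product $i$ has price $1/(\tau\epsilon^i)$ and its own constraint $c_i\le\tau\epsilon^i$.

With probability $\epsilon^i$, a customer has ranking $i$. This ranking lists the products $j<i$ whose color differs from that of $i$, then product $i$, then the outside option. All other customers buy nothing.

**Proposition 2.** *As $\tau\to\infty$ and then $\epsilon\to0$, these instances satisfy*
$$\mathrm{DAP}\ge n-o(1),\qquad \max\{\mathrm{DA},\mathrm{FP}\}\le \frac nm+m+o(1).$$

**Proof.** Stock every product to its limit, and offer each color alone to $\tau$ customers. Product $i$ sells at least $\min\{\mathrm{Bin}(\tau,\epsilon^i),\tau\epsilon^i\}$ units. This proves the first bound.

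Now consider either show-all process, with any feasible inventory. Customers who have ranking $i$ and buy a product $j<i$ generate at most $mn\epsilon$ in expectation, summed over $i$.

Call $i$ *active* if it is in stock and every $j<i$ in stock has the same color as $i$. Ranking $i$ buys product $i$ exactly when $i$ is active. If $i$ is active for a total time $\ell_i\tau$, the remaining expected revenue is therefore $\mathbb E\sum_i\ell_i$.

Divide time into maximal phases during which the first product in stock has a fixed color. Let phase $q$ have length $t_q\tau$, and let $I_q$ be the set of products that are active at some point in it. An active product stays active until it sells out. So when a new phase begins after phase $q$, all products up to $\max I_q$ are gone.

The sets $I_q$ are thus monochromatic and lie in disjoint intervals of $[n]$. It follows that $\sum_q(|I_q|-1)\le n/m$, and
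$$\sum_i\min\{\ell_i,1\}\le\sum_q\big(|I_q|-1+t_q\big)\le\frac nm+m.$$
In the fluid process, $\ell_i\le1$. In the stochastic process, $\ell_i\tau$ is dominated by the number of Bernoulli$(\epsilon^i)$ trials needed for $\tau\epsilon^i$ successes. Hence $\mathbb E(\ell_i-1)^+\to0$. ∎

The limiting ratio is at least $n/(2\sqrt n+1)\ge\frac12\sqrt n-\frac14$, which completes Theorem 3. Using only $d$ products completes Theorem 1 and gives the $\sqrt d$ term in Theorem 2.

Each ranking is a limit of MNL models, and $\mathrm{DA}$ and $\mathrm{DAP}$ are continuous in $\phi$. The stochastic lower bound therefore also holds for mixtures of MNL models.

### 6.2. Slow Stockouts

The next construction uses fewer constraints for the same gap. Each constraint covers many products, and slow stockouts prevent the seller from exploiting this freedom.

Fix integers $s,K\ge1$, and put $m=sK$ and $Q=256^K$. There are $m$ colors and $m$ levels. The levels form $s$ *blocks* of $K$ consecutive levels. Level $l$ has $N_l=Q^{m-l+1}$ *stacks*, and each stack contains one product of each color, priced at $1/N_l$.

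For each color and block, one constraint limits the total value of the stock, at selling prices, to $K$. Let $\tau=\sum_lN_l$ and $T=m\tau$. The instance has $s^2K$ constraints and $m\tau\le2^{9sK^2}$ products.

Fix an ordering of the products by increasing level. Given an assortment, take the first product of each color present, and list these *leaders* in order as $e_1,e_2,\dots$. A customer draws a uniformly random stack and, independently, an index $u$ with probability $\pi_u$. If $e_u$ exists and has a lower level than her stack, she buys $e_u$. Otherwise she buys the first offered product in her stack, if there is one.

We use two choices of $\pi$:

- **(a)** $\pi_1=\pi_2=\frac12$. In this case put $h=1$.
- **(b)** $\pi_u=2^{-u}$ for $u\ge1$. In this case put $h=\max\{1,\lceil\log_2m\rceil\}$.

**Proposition 3.** *Model (a) is regular, and model (b) is ranking-based. In both, $\mathrm{DAP}\ge m^2/3$ and $\mathrm{DA}\le9hm$.*

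The proof is in Appendix E.

**Proof of the lower bound in Theorem 2.** Let $\lambda=\min\{d^2,\frac19\log_2n\}$. If $\lambda<\sqrt d$, Proposition 2 suffices. Otherwise take
$$s=\lfloor(d^2/\lambda)^{1/3}\rfloor\ge1,\qquad K=\lfloor(\lambda^2/d)^{1/3}\rfloor\ge1.$$
Then $s^2K\le d$ and $sK^2\le\lambda$, so the instance has at most $d$ constraints and $n$ products. Model (a) gives $\mathrm{DAP}/\mathrm{DA}\ge m/27\ge(d\lambda)^{1/3}/108$. ∎

Since $m\le d$, model (b) gives the same bound up to a factor $O(\log d)$.

## 7. Conclusion

With fluid demand, the worst-case value of hiding stock grows as the square root of the number of constraints. Random demand raises this order only when $\log n$ is large compared with $\sqrt d$. In that regime, reoptimizing the inventory does not remove the stochasticity gap: model (a) with $s=1$ and $K=d$ has $\mathrm{FP}/\mathrm{DA}=\Omega(\sqrt d)$, by Theorem 1.

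Our instances use widely spread prices, as Lemma 1(ii) shows they must. We have not addressed computation or random horizons. It also remains open whether ranking-based models attain Theorem 2 without the logarithmic loss.

## Appendix A. Proof of Lemma 1

(i) Stock $x$ on $S$ only. While in stock, product $i$ sells at rate at least $\phi(i,S)$. Its fluid sales are at least $\min\{x_i,T\phi(i,S)\}$. Its expected stochastic sales are at least half of this, by the inequality
$$\mathbb E\min\{\mathrm{Bin}(T,p),b\}\ge(1-1/e)\min\{Tp,b\}\qquad(b\in\mathbb Z_+)$$
of Alaei et al. (2012, Lemma 5.3).

(ii) Stock $c$ on $W$ only, and let $U$ be the set in stock at the end. At least $\sum_{i\in W\setminus U}y_i$ units are sold. Every offered assortment contains $U$, so expected sales are also at least $T\,\mathbb Eg(U)$. For each fixed $U$, regularity gives
$$Tg(U)\ge T\,\mathbb E\,g(U\cap\tilde S)\ge\sum_{i\in U}y_i.$$
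Averaging the two bounds shows that expected sales are at least $\frac12\sum_{i\in W}y_i$. The revenue is therefore at least $v(W)/4$.

(iii) By (i), $r_i\min\{1,Tp_i\}\le2D$ on $N^+$, so every hot product has $r_i\le2D$. If $v(H)>2D$, some integral $x\le c$ supported on $H$ has $2D<r\cdot x\le4D$. Then $\sum_ix_i/p_i\le T/2$. By (2) and Markov's inequality, $x$ sells out with probability at least $1/2$. Its revenue exceeds $D$, a contradiction. ∎

## Appendix B. Proof of Lemma 2

Call a pair $(i,S)$ *fast* if $\phi(i,S)\ge2\theta$. Any other pair with $i\in N^+$ satisfies $T\phi(i,S)\le2G\min\{c_i,T\phi(i,S)\}$. By Lemma 1, these other pairs contribute at most $4GD$ to $v(X)$, and hot products contribute at most $2D$.

Let $W$ be one of the $k$ sets with its hot products removed, and put $\beta(W)=\sum_a\sum_{i\in W}B_{ai}c_i$. These quantities sum to at most $d$. It suffices to show that the fast pairs with $i\in W$ contribute at most
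$$\big(30\beta(W)/J+358J\big)D.\tag{4}$$

**Construction.** Let $V=5D/J$. Since $W$ has no hot products, $tr_ip_i\le V$ for $i\in W$. Start with $A_0=\emptyset$, $\sigma_0=\infty$ and $x=0$.

Suppose that $j<J$ rungs have been built. Give constraint $a$ weight $\omega_a=J$ if its load $(Bx)_a$ exceeds $1/3$, and weight $\omega_a=1$ otherwise. Call $i\in W$ *eligible* if
$$\sum_a\omega_aB_{ai}\le\frac{r_i}{6V}.$$
A *candidate* is a set $C$ of eligible products, all priced at most $\sigma_j/4$, such that
$$\phi(i,A_j\cup C)\ge\theta\ \ (i\in C),\qquad t\sum_{i\in C}r_i\phi(i,A_j\cup C)\ge V.$$
If there is no candidate, stop. Otherwise choose a candidate whose lowest price is as large as possible and, subject to this, which is minimal under inclusion. Call it $C_{j+1}$, let $\sigma_{j+1}$ be its lowest price, and set $x_i=\lfloor tq_i\rfloor$ on it.

Deleting a product can only raise the choice probabilities of the others. Minimality and $tr_ip_i\le V$ therefore give, for every rung,
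$$V\le t\sum_{i\in C_j}r_iq_i\le2V.\tag{5}$$

**Feasibility.** By eligibility and (5), each rung adds weighted load at most $1/3$. A constraint has load at most $2/3$ when it first exceeds $1/3$, and each later rung adds at most $1/(3J)$ to it. Hence $x\in\mathcal F$. The total load is at most $J/3$, so fewer than $J$ constraints have load above $1/3$.

Since $tq_i\ge1$, each rung has value at least $V/2$. A complete ladder would have value at least $5D/2$. By hypothesis, the construction therefore stops with $j^*<J$ rungs.

**Existence of candidates.** Consider the step after $j$ rungs. Suppose $E$ is a set of eligible products priced at most $\sigma_j/4$, each forming a fast pair with the same $S$, and
$$t\sum_{i\in E}r_i\phi(i,S)\ge4V.\tag{6}$$
We claim that $E$ contains a candidate. For $j=0$, the set $E$ itself is one.

Let $j\ge1$. Regularity and (5) give $g(A_l)\le g(A_{l-1})+2V/(t\sigma_l)$ for $l\le j$. The prices $\sigma_l$ decrease geometrically, so $g(A_j)\le4V/(t\sigma_j)$. Define
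$$C=\{i\in E:\phi(i,A_j\cup E)\ge\phi(i,E)/2\}.$$
By (1), $\sum_{i\in E\setminus C}\phi(i,E)\le2g(A_j)$, and hence $t\sum_{i\in E\setminus C}r_i\phi(i,E)\le2V$. Since $E\subseteq S$, (6) gives $t\sum_{i\in C}r_i\phi(i,E)\ge2V$. Finally, $\phi(i,A_j\cup C)\ge\phi(i,E)/2\ge\theta$ for $i\in C$. Thus $C$ is a candidate.

**Accounting.** Weights never decrease, so a product that is eligible at the end was always eligible. We divide $W$ into three parts.

1. The products that are ineligible at the end have $r_i<6V\sum_a\omega_aB_{ai}$. They contribute at most $6V(\beta(W)+J^2)=(30\beta(W)/J+30J)D$.
2. The products priced in $(\sigma_j/4,\sigma_j]$ for some $1\le j\le j^*$ contribute at most $8JD$, by Lemma 1(ii).
3. The other products lie in at most $J$ price intervals, namely $(\sigma_{j+1},\sigma_j/4]$ for $0\le j<j^*$, and $(0,\sigma_{j^*}/4]$. For every $S$, inequality (6) fails in each interval. Otherwise there would have been a candidate with a higher lowest price, or a further rung. These fast pairs contribute at most $J(T/t)\,4V=320JD$.

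The three bounds sum to (4). ∎

## Appendix C. Proof of Lemma 4

Put $\epsilon=1/(12n)$ and $Y=n^2/\epsilon^4$, and let
$$X=\{i\in N^+:D/(nY)<r_i\le2D\}.$$
Its price ratio is at most $2nY=2\cdot12^4n^7$.

By Lemma 1(i), a product of $N^+$ with $r_i>2D$ has $Tp_i<1\le c_i$. The same lemma bounds the total contribution of such products by $2D$. The products with $r_i\le D/(nY)$ and $y_i<Y$ contribute at most $D$.

Let $W=\{i\in N^+:y_i\ge Y\}$ and $\Gamma_0=\Gamma^{\rm FP}(n,d)$. It remains to show that $v(W)\le(\Gamma_0+1)D$. Note that $\Gamma_0\le n$, since in any instance the fluid process earns at least $v_i$ from product $i$ alone.

Apply the definition of $\Gamma_0$ to the instance whose prices outside $W$ are set to zero. It provides a fluid trajectory $S(u)$, started below a feasible inventory, whose sales $z$ satisfy
$$\sum_{i\in W}r_iz_i\ge(1-\epsilon)v(W)/\Gamma_0.$$
Stock $x_i=\lfloor(1-2\epsilon)z_i\rfloor\ge(1-3\epsilon)z_i$ if $z_i\ge n/\epsilon^3$, and $x_i=0$ otherwise. This inventory is feasible. The omitted products of $W$ have fluid revenue at most $\epsilon v(W)/n\le\epsilon v(W)/\Gamma_0$.

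Let $\tau_i$ be the fluid stockout time of $i$, or $T$ if there is none. Call a stocked product *late* if it remains in stock after customer $\lfloor\tau_i\rfloor$. As long as no product is late, customer $s$ sees a subset of $\{j:\tau_j\ge s\}$. She then buys an in-stock product $i$ with probability at least
$$q_{is}=\int_{s-1}^s\phi(i,S(u))\,du.$$
The sum of $q_{is}$ over $s\le\lfloor\tau_i\rfloor$ lies in $[z_i-1,z_i]$.

The probability that $i$ is among the first late products is thus at most the probability that independent Bernoulli$(q_{is})$ variables sum to less than $x_i$. By Chebyshev's inequality, this is at most $z_i/(\epsilon z_i)^2\le\epsilon/n$. Everything therefore sells with probability at least $1-\epsilon$, and
$$D\ge(1-\epsilon)(1-3\epsilon)(1-2\epsilon)\frac{v(W)}{\Gamma_0}\ge\Big(1-\frac1{2n}\Big)\frac{v(W)}{\Gamma_0}.$$
Hence $v(W)\le(1+1/n)\Gamma_0D\le(\Gamma_0+1)D$. ∎

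## Appendix D. Proof of Proposition 1

We work within $N^+$. Let $D=\mathrm{FP}$ and $\delta=n^{-1/4}$, and assume that $n$ is large enough that $\delta\le1/8$.

First, withdrawing some unsold products at a fixed time cannot raise fluid revenue above $D$. To see this, reduce their initial inventories by the withdrawn amounts. Consumption rates are nondecreasing while a product is offered. A withdrawn product with positive sales therefore now stocks out exactly at the withdrawal time. One with no sales had no effect on the others, by (1).

**Step 1: One assortment.** Let $x_i^S=\min\{y_i,\delta T\phi(i,S)\}$ and $w_i=v_i\min\{a_i,\delta\}$. The variable $T\phi(i,\tilde S)$ lies in $[0,Tp_i]$ and has mean $y_i$. Concavity gives
$$\mathbb E\,r_ix_i^{\tilde S}\ge r_ia_i\min\{y_i,\delta Tp_i\}=w_i.\tag{7}$$
The inventory $x^S$ sells out by time $\delta T$, so $\bar w:=\sum_iw_i\le D$. In particular, the products with $a_i>\delta$ contribute at most $D/\delta$ to $\mathrm{LP}$. Also, $w_i\le\delta v_i\le\delta D$.

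**Step 2: Price windows.** Sort the products by price, and cut the list into at most $1+1/\delta$ consecutive windows, each with total $w$-weight at most $2\delta D$. For a window $W$ with lowest price $r^-$ and highest price $r^+$, define
$$L=\{i:r_i\le\delta^2r^-\},\qquad U=\{i:r_i\ge\delta^{-2}r^+\}.$$
By Lemma 1(ii) and $w_i\le\delta v_i$, the products outside $L\cup U$ have $w$-weight at most $\eta D$, where
$$\eta=\delta\big(2+8\lceil\log_2\delta^{-2}\rceil\big).$$
By (7), some $S$ has $\sum_{i\in L\cup U}r_ix_i^S\ge\bar w-\eta D$.

**Step 3: Adding the two revenues.** Define $\rho\ge\delta D$ by
$$(1-3\delta)\rho=D-\bar w+(\eta+\delta)D.$$
Call $i$ *dense* if $v_i/a_i=Tr_ip_i\ge\rho$. We claim that the dense products of each window have $\sum a_i<1$.

Suppose this fails for $W$. Stock its dense products at levels $x_i\le y_i$ with $\sum x_i/p_i=(1-3\delta)T$. This stock has value at least $(1-3\delta)\rho$. Add $x^S$ on $L\cup U$, for a total value of at least $(1+\delta)D$.

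Run the fluid process, withdrawing what remains of $L$ at time $\delta T$. The revenue is at most $D$. So at most $D/r^-$ units of $W\cup U$ are sold, and at most $\delta^2D/r^+$ units of $U$.

- **Sales of $L$.** Let $A(u)$ be the set in stock at time $u$. A withdrawn product $i$ has leftover at most $\int_0^{\delta T}[\phi(i,A(u)\cap L)-\phi(i,A(u))]\,du$. By (1), these leftovers total at most $D/r^-$ units. Their value is at most $\delta^2D$.
- **Sales of $W$.** Let $b(u)$ be the total sales rate of $U$. Dense products of $W$ have $p_i\ge\rho/(Tr^+)$. As in (2), after time $\delta T$ and while $W$ has stock, the quantity $\sum_{i\in W}I_i/p_i$ falls at rate at least $1-b(u)Tr^+/\rho$. The subtracted term integrates to at most $\delta^2DT/\rho\le\delta T$. Hence $W$ sells out by time $(1-\delta)T$.
- **Sales of $U$.** From then on, the stock is a subset of $S$. So $U$ sells out by time $T$.

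The revenue is at least $(1+\delta-\delta^2)D>D$, which proves the claim. By (2), the inventory $y$ restricted to the dense products of one window sells out. All dense products therefore contribute at most $(1+1/\delta)D$.

**Step 4: The remaining products.** Every other product has $a_i\le\delta$ and $v_i/a_i<\rho$, so $v_i^2\le\rho w_i$. Their total contribution is at most
$$\sqrt{n\rho\bar w}\le\frac{\sqrt n}2(\rho+\bar w)\le\frac{\sqrt n}2\cdot\frac{1+\eta+\delta}{1-3\delta}\,D.$$
Adding the $(1+2/\delta)D$ from Steps 1 and 3 proves the proposition. ∎

## Appendix E. Proof of Proposition 3

**The choice models.** Fix the customer's stack, at level $l$. Let $\nu$ be the number of colors offered below level $l$. She turns to her stack with probability $\psi(\nu)=1-\sum_{u\le\nu}\pi_u$.

Enlarging the assortment can only increase a leader's index or stop it from being a leader. It cannot make an already offered non-leader a leader. Since $\pi$ is nonincreasing, the probabilities of the products below level $l$ do not increase. Since $\psi(\nu)$ does not increase, the same holds for her stack products and the outside option. Both models are therefore regular.

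Model (b) arises from the following random ranking. Retain each color independently with probability $1/2$. List, in order, the products below level $l$ with a retained color, then the customer's stack, then the outside option.

In both models, $\psi(1)=1/2$ and $\psi(h+1)\le1/m$.

**The bound on DAP.** Stock one unit of every product. This inventory is feasible and has value $m^2$. Offer each color alone to $\tau$ customers. Each product sells with probability at least $1-(1-\frac1{2\tau})^\tau>1/3$.

**The bound on DA.** Fix any feasible inventory. Measure rates per $\tau$ customers, so that each stack receives customers at rate one and the horizon has length $m$.

Purchases of a leader below the customer's level earn revenue at rate at most $\sum_u\pi_u\sum_{j\ge1}Q^{-j}\le1$. They contribute at most $m$. It remains to count purchases from the customer's own stack.

Define the *frontier* as the level of $e_{h+1}$, or $m+1$ if that leader does not exist. The frontier never decreases, and at most $h$ colors are in stock below it. Call the block containing the frontier *current*. A *group* consists of all products with a given level $l$ and a given color. It is *thick* if at least $N_l/K$ of its products are in stock. There are four kinds of stack purchases.

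1. *At or above the frontier.* The frontier level earns at rate at most $1$, and each higher level at rate at most $1/m$. The total is at most $2m$.
2. *In a block entirely below the frontier.* When the frontier passes a block, that block holds stock worth at most $hK$. The total is at most $shK=hm$.
3. *In the current block, below the frontier, from groups that are not thick.* At most $hK$ such groups are in stock, and each earns at rate at most $1/K$. The total is at most $hm$.
4. *In the current block, below the frontier, from thick groups.* We show that the total is at most $4hm$.

*Mark* a color–block pair just before the first customer for whom it contains a group of the fourth kind, and choose one such group as its witness. Each marked pair earns at most $K$. A mark is *lasting* if its witness still has stock after $K\tau$ further customers. For this definition, continue the process beyond $T$ if necessary.

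We claim that, given the past, each mark is lasting with probability at least $1/2$. Let its witness have level $l$. Its products can be bought only by customers of their own stacks or of higher levels.

Let $Z$ count the in-stock products of the witness whose stacks receive none of the next $K\tau$ customers. Then
$$\mu:=\mathbb EZ\ge\frac{N_l}K\Big(1-\frac1\tau\Big)^{K\tau}\ge8^{-K}N_l\ge32.$$
The indicators making up $Z$ are pairwise negatively correlated, so $\mathbb P(Z\le\mu/2)\le4/\mu\le1/8$. Let $Z'$ count the higher-level customers among these $K\tau$. Then $\mathbb EZ'\le2KN_l/Q$, so $\mathbb P(Z'\ge\mu/2)\le4K8^K/Q\le1/8$. The mark is lasting whenever $Z>Z'$, which proves the claim.

Now divide the horizon into $s$ intervals of $K\tau$ customers. The interval and the current block both move monotonically, so their pair takes at most $2s$ values. Fix one value, and consider the last lasting mark made under it. At that moment, the witnesses of all lasting marks made under this value are in stock, lie below the frontier, and have distinct colors. There are at most $h$ of them.

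Thus there are at most $2sh$ lasting marks on every sample path, and at most $4sh$ marks in expectation. Purchases of the fourth kind contribute at most $4shK=4hm$. Altogether,
$$\mathrm{DA}\le(3+6h)m\le9hm.\qquad∎$$
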